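# The Cost of Homogenization in Wide Neighborhoods of the Central Path

Claude

*Autonomous unpublished manuscript*

**Abstract:** The generalized homogeneous and self-dual (HSD) algorithm of Xu and Ye moves along line segments in a 2-norm neighborhood $\mathcal N(\beta)$ with $0<\beta<1$. We admit larger radii as well, and bound the number of segments needed from the standard initial point, in the worst case over all data and accuracies. Let $n\ge6$ be the number of variables and $\rho=(n+1)^2/(n+1+\beta^2)$. We construct one linear program that needs at least $2^{\min\{\rho,n/2\}-4}$ segments for every $\beta$. For $\sqrt{n+1}\le\beta\le n-1$, and up to factors polynomial in $\rho$, this bound is optimal and is at least the square of the worst case for feasible primal-dual path following. For smaller $\beta$ we place the worst case between $2^{n/2-4}$ and $O((1+\beta^{-4})1.62^n)$. For general self-dual programs we determine the exponent at every radius.

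**Key words:** Linear programming, homogeneous and self-dual model, central path, iteration lower bound

## 1 Introduction

We study the pair of linear programs

$$\begin{array}{lll}(LP)&\text{minimize } c^Tx&\text{subject to } Ax=b,\ x\ge0,\\ (LD)&\text{maximize } b^Ty&\text{subject to } z=c-A^Ty\ge0,\end{array}$$

where $x,z\in R^n$. The HSD approach of Ye, Todd and Mizuno [11], in the form used by Xu and Ye [10], replaces this pair by a feasibility model (HLF). One looks for $y$, $u=(x,\tau)\ge0$ and $v=(z,\kappa)\ge0$ at which the residuals

$$r_P=b\tau-Ax,\qquad r_D=c\tau-A^Ty-z,\qquad r_G=c^Tx-b^Ty+\kappa \tag{1}$$

vanish. The standard initial point is $y=0$, $u=v=e$, where $e$ is the vector of ones.

Put $N=n+1$ and $\mu=u^Tv/N$, and let $\circ$ denote the componentwise product. The neighborhood $\mathcal N(\beta)$ consists of the points with $u,v>0$ whose residuals are $\mu$ times the initial ones and which satisfy

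$$\|u\circ v-\mu e\|\le\beta\mu. \tag{2}$$

Xu and Ye [10] obtain $O(\frac{\sqrt n}{\beta(1-\beta)}L)$ iterations for every $\beta\in(0,1)$, where $L$ is the data length. They optimize the step parameters, and suggest that the 2-norm neighborhood is what prevents a better bound. They also remark that homogenization removes the difference between feasible and infeasible algorithms. This raises two questions. How large must $\beta$ be before $L$ can disappear from the bound? And does homogenization then cost anything?

Both questions can be studied without fixing a search direction. Let $T_{\rm hlf}(n,\beta)$ be the supremum, over all data and all $\varepsilon>0$, of the least number of segments in a polygonal path in $\mathcal N(\beta)$ from the initial point to a point with $\mu\le\varepsilon$. Define $T_{\rm feas}(n,\beta)$ in the same way for (LP) and (LD) themselves, with $u=x$, $v=z$ and $N=n$. Define $T_{\rm sd}(N,\beta)$ for self-dual programs

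$$(SP)\qquad\text{minimize } q^Tu\quad\text{subject to } v=Mu+q\ge0,\ u\ge0,$$

where $M$ is skew-symmetric of order $N$. In these last two cases, $\mathcal N(\beta)$ consists of the strictly feasible points satisfying (2), and paths start on the central path, which is assumed to exist.

Allamigeon et al. [1] proved the first exponential lower bound on the number of segments for feasible problems. Allamigeon, Gaubert and Vandame [3] raised it to $\Omega(2^{n/2})$ for $n$ inequalities. Kaul and Végh [7] recently gave a direct analysis of the example in [1]. In the other direction, Allamigeon et al. [2] gave a feasible algorithm with $O(2^nn^{1.5}\log n)$ iterations in $\mathcal N(1/6)$. These lower bounds concern neighborhoods that keep every variable within a fixed factor of its central value. Condition (2) ceases to do so just above $\beta=1$.

To describe what happens beyond that radius, put $w=u\circ v$. Since $\|w-\mu e\|^2=\|w\|^2-N\mu^2$, condition (2) is equivalent to

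$$\|w\|_1^2\ge\rho\|w\|^2,\qquad \rho=\frac{N^2}{N+\beta^2}. \tag{3}$$

Thus the gap must be shared by about $\rho$ products. We assume throughout that $\beta>0$ and $\rho\ge1$, since (3) imposes nothing when $\rho\le1$. Let $O^*$ hide the factor $1+\beta^{-4}$ and a polynomial in $\rho$. In this paper we prove, for $n\ge6$ and $N\ge2$,

$$2^{\min\{\rho,n/2\}-4}\le T_{\rm hlf}(n,\beta)\le O^*\big(\min\{2^\rho,1.62^n\}\big),$$

$$2^{\rho-3}\le T_{\rm sd}(N,\beta)\le O^*(2^\rho).$$

For comparison we show that $T_{\rm feas}(n,\beta)=O^*(2^{\rho/2})$.

It follows that a bound polynomial in $n$ alone holds for (HLF) exactly when $\beta=\Omega(n/\sqrt{\log n})$. For $\beta\ge\sqrt{n+1}$, the model is as hard as an arbitrary self-dual program, and its exponent is at least twice the feasible one. The upper bounds assert that short paths exist. They do not provide an algorithm for finding them.

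Section 2 contains preliminary lemmas. Section 3 gives the lower bounds, including our main construction. Section 4 gives the upper bounds, and Section 5 makes the comparison with the feasible case.

## 2 Polygonal paths in self-dual systems

A *self-dual system* is an $N$-dimensional affine set $\mathcal A$ of points $p=(u,v)\in R^{2N}$ that contains a positive point and satisfies $(u-u')^T(v-v')=0$ for all $p,p'\in\mathcal A$. We call the coordinates $p_j$ *variables* and $(u_i,v_i)$ a *pair*. The partner of variable $j$ in its pair is $\bar j$. Write

$$w(p)=u\circ v,\quad w(p,p')=u\circ v'+u'\circ v,\quad g(p)=u^Tv,\quad \langle p,p'\rangle=\sum_jp_jp'_{\bar j}.$$

On $\mathcal A$ we have

$$e^Tw(p,p')=\langle p,p'\rangle=g(p)+g(p'). \tag{4}$$

Fixing $p'>0$ shows that the gap $g$ is affine on $\mathcal A$, and that the sets

$$P(h)=\{p\in\mathcal A:\ p\ge0,\ g(p)\le h\}$$

are compact. A strictly feasible (SP) and a strictly feasible pair (LP), (LD) clearly give self-dual systems.

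**Lemma 1.** *Consider the points of (HLF) whose residuals are a multiple $\theta$ of the initial ones, and put $\nu=e^Tu+e^Tv-N\theta$. Then $g=\theta\nu$, and the vectors $(u,v)$ with $\nu=N$ form a self-dual system.*

**Proof.** Let $B=[A,-b]$. The residuals vanish exactly when $Bu=0$ and $v=Cu-B^Ty$, where $C$ is the skew-symmetric map $(x,\tau)\mapsto(c\tau,-c^Tx)$. These vectors $(u,v)$ form an $N$-dimensional subspace $\mathcal L$ on which $g=0$. In particular $(e,e)\notin\mathcal L$.

The points in the lemma are $\theta(e,e)+\ell$ with $\ell\in\mathcal L$. Their gap is $N\theta^2+\theta\langle(e,e),\ell\rangle=\theta\nu$. The slice $\nu=N$ has dimension $N$ and contains $(e,e)$. The difference of two of its points has $\nu=0$, hence $g=0$. Q.E.D.

For positive points, $\nu=N$ means $\theta=\mu$. The definition of $\mathcal N(\beta)$ in [10] also admits positive multiples of such points. This gains nothing, because scaling back to $\nu=N$ maps segments to segments.

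Define

$$m_j(h)=\max\{p_j:\ p\in P(h)\}.$$

For feasible problems this is the max central path of [2]. In that case the first part of the next lemma is the existence of weighted centers [9], and the second is proved in [2].

**Lemma 2.** *For every $w\ge0$ there is a nonnegative point $p[w]\in\mathcal A$ with $u\circ v=w$. For every $h>0$,*

$$h\le m_j(h)\,m_{\bar j}(h)\le2h. \tag{5}$$

**Proof.** For $w>0$, the function $g(p)-\sum_iw_i\ln(u_iv_i)$ has a positive minimizer on $\mathcal A$, by (4). At the minimizer, $\hat p=(u-w/v,\ v-w/u)$ is orthogonal under $\langle\cdot,\cdot\rangle$ to the direction space of $\mathcal A$. That space has dimension $N$ and is orthogonal to itself, so it contains $\hat p$. Therefore

$$0=g(\hat p)=\sum_i(u_iv_i-w_i)^2/(u_iv_i).$$

The case $w\ge0$ follows by compactness. The lower bound in (5) comes from $p[he_i]$, where $e_i$ is the unit vector of the pair containing $j$. The upper bound comes from (4). Q.E.D.

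For $0<h'<h$, the *drop* of variable $j$ on $[h',h]$ is $\Delta_j=m_j(h)/m_j(h')\ge1$. By (5),

$$\frac h{2h'}\le\Delta_j\Delta_{\bar j}\le\frac{2h}{h'}, \tag{6}$$

$$p_{\bar j}\,p'_j\le 2h/\Delta_j\qquad\text{for }p\in P(h),\ p'\in P(h'). \tag{7}$$

Along a segment we have

$$w((1-s)p+sp')=(1-s)^2w(p)+s(1-s)\,w(p,p')+s^2w(p'). \tag{8}$$

The nonnegative vectors satisfying (3) form a convex cone. So (3) holds on the whole segment if it holds for the three vectors on the right of (8).

The generic algorithm of [10] has parameters $\gamma,\eta$ and a step size $\alpha>0$. By Lemma 2 and equation (8) of that paper, it preserves $\theta=\mu$, and its direction satisfies

$$u\circ\delta_v+v\circ\delta_u=\gamma\mu e-(2\gamma+2\eta-1)\,u\circ v.$$

**Lemma 3.** *Suppose $\gamma\ge0$ and $\alpha(2\gamma+2\eta-1)\le2$. If a step begins and ends in $\mathcal N(\beta)$, the whole segment lies in $\mathcal N(\beta)$.*

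**Proof.** For the endpoints $p,p'$ we have $w(p,p')=[2-\alpha(2\gamma+2\eta-1)]\,w(p)+\alpha\gamma\mu e$. This vector lies in the cone (3). Q.E.D.

The step rule of [10] has $\alpha(2\gamma+2\eta-1)\le1$, so it is covered. The next lemma is the source of our lower bounds.

**Lemma 4.** *Let $k\ge1$ be an integer with $k+1\le\rho$. Call an interval blocking if, outside some $k$ pairs, every variable has drop at least $12N^2$ on it. A path in $\mathcal N(\beta)$ whose gap crosses $R$ non-overlapping blocking intervals has at least $R+1$ segments.*

**Proof.** It suffices to show that some vertex has its gap in the interior of each blocking interval $[h',h]$. Otherwise $\mathcal N(\beta)$ contains a segment whose endpoints $p,p'$ have gaps $h,h'$.

Put $\Delta=12N^2$ and $\lambda=\sqrt{h'/h}$. Since $k<N$, (6) gives $\lambda\le\sqrt2/\Delta$. At the point $(\lambda p+p')/(1+\lambda)$, the vector of products is proportional to

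$$w=\lambda^2w(p)+\lambda w(p,p')+w(p'),$$

and $\|w\|_1\ge\lambda h$. By (7), the entries outside the $k$ pairs sum to at most $2\lambda^2h+4N\lambda h/\Delta$. Their share of $\|w\|_1$ is thus at most $2\lambda+4N/\Delta\le1/(2N)$. The Cauchy–Schwarz inequality and $k+1\le N$ give

$$\|w\|^2\ge\frac{(1-1/(2N))^2}{k}\|w\|_1^2>\frac{\|w\|_1^2}{k+1}.$$

This contradicts (3). Q.E.D.

## 3 $2^\rho$-segment lower bounds

In this section $t$ is a sufficiently large integer. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on the dimension.

Fix $d\ge2$ and put $S=2^{d+1}$. Define $q\in R^d$ and a skew-symmetric matrix $M$ by

$$q_i=t^{2^{d-i}},\qquad M_{ij}=-M_{ji}=q_i/q_j\quad(i>j). \tag{9}$$

The recursion behind these data is a variant of the minimum-and-sum recursion of [1, 7]. We arrange it as a sequence of reflections, in the spirit of [4], which makes it self-dual.

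For $0\le s\le S$ let

$$D_1(s)=2^d-s,\qquad D_{i+1}(s)=2^{d-i}-|D_i(s)|.$$

By induction, $D_i$ for $i\ge2$ is a triangular wave with slopes $\pm1$ and period $2^{d+3-i}$. It oscillates between $\pm2^{d+1-i}$ and starts at its minimum.

**Lemma 5.** *For $0\le s\le S$ there is a positive solution $(\xi(s),\chi(s))$ of $\chi=M\xi+q$, $q^T\xi=t^{S-s}$, rational for integer $s$, such that*

$$\xi_i(s)\asymp t^{(S-s+D_i(s))/2},\qquad \chi_i(s)\asymp t^{(S-s-D_i(s))/2}. \tag{10}$$

*Moreover, if $\xi\ge0$ and $\chi=M\xi+\sigma q\ge0$, then*

$$(\xi,\chi)\le2^d(\sigma+t^{s-S}q^T\xi)\,(\xi(s),\chi(s)). \tag{11}$$

**Proof.** Start from $\phi_1=t^{S-s}/q_1$ and $\psi_1=q_1$. Let $\omega_i=\frac12\min\{\phi_i,\psi_i\}$ for $i<d$, and $\omega_d=0$. Put

$$\xi_i=\phi_i-\omega_i,\quad \chi_i=\psi_i-\omega_i,\quad \phi_{i+1}=\frac{q_i}{q_{i+1}}\omega_i,\quad \psi_{i+1}=\frac{q_{i+1}}{q_i}(\psi_i+\xi_i).$$

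Telescoping gives $q_i\omega_i=\sum_{j>i}q_j\xi_j$ and $\psi_i/q_i=1+\sum_{j<i}\xi_j/q_j$. Hence $\chi=M\xi+q$ and $q^T\xi=q_1\phi_1=t^{S-s}$.

We have $\xi_i\asymp\phi_i$ and $\chi_i\asymp\psi_i$. Also $\psi_i+\xi_i$ lies between $\max\{\phi_i,\psi_i\}$ and twice that number. Induction therefore gives $\phi_i\psi_i\asymp t^{S-s}$ and $\phi_i/\psi_i\asymp t^{D_i(s)}$, which is (10).

More precisely, $\phi_{i+1}\psi_{i+1}\ge\phi_i\psi_i/2$, while $\xi_i\chi_i\ge\phi_i\psi_i/4$ and $\xi_d\chi_d=\phi_d\psi_d$. So $\xi_i(s)\chi_i(s)\ge2^{-d}t^{S-s}$ for all $i$. For $(\xi,\chi)$ as in (11), skew-symmetry gives

$$\xi^T\chi(s)+\chi^T\xi(s)=q^T\xi+\sigma t^{S-s}.$$

All terms on the left are nonnegative, and (11) follows. Q.E.D.

**Theorem 6.** *For $N\ge2$, $T_{\rm sd}(N,\beta)\ge2^{\rho-3}$.*

**Proof.** Take (SP) with the data (9) and $d=N$, and start at the central point of gap $t^S$. By (11), the maxima $m_j(t^{S-s})$ have the orders in (10).

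Let $k=\lfloor\rho\rfloor-1$. The claim is trivial unless $k\ge1$. Divide $[0,S]$ into $2^{k-1}$ intervals of length $W=2^{d+2-k}$. For $i>k$ the period of $D_i$ divides $W$. So both variables of pair $i$ have drop $\asymp t^{W/2}$ on each corresponding interval of gaps. Apply Lemma 4. Q.E.D.

Written as an ordinary inequality system, this example uses two slacks, $\xi_i$ and $\chi_i$, for each frequency. Each slack then has its own multiplier, so one would expect the exponent to be halved. We now choose an objective for which this loss does not occur in (HLF). The gap will decrease faster than any slack, and this forces every multiplier to decrease.

Let $n\ge6$ and $d=\lfloor n/2\rfloor-1$. Consider the following linear forms in $\zeta=(\xi,\sigma)\in R^{d+1}$:

$$\xi_1,\dots,\xi_d,\qquad \chi_1,\dots,\chi_d,\qquad \ell'=2q^T\xi-\sigma,\qquad \ell''=\xi_d(S)\,q^T\xi-\xi_d,$$

where $\chi=M\xi+\sigma q$. Repeat $\ell'$ if $n$ is odd, and list the forms as $\ell_1,\dots,\ell_n$ with $\ell_n=\xi_d$. The forms $\ell'$ and $\ell''$ are included for use in Section 5.

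Put $\zeta(s)=(\xi(s),1)$. Call $s$ *admissible* if $s=8l$ or $s=8l+2$ for an integer $0\le l<S/8$. For such $s$, (10) gives

$$\xi_d(s)\asymp t^{S/2-4l-1},\qquad \xi_d(S)\asymp t^{-1}. \tag{12}$$

Hence at $\zeta(s)$ the first term of $\ell''$ exceeds the second by a factor $\gtrsim t^2$. Both $\ell'$ and $\ell''$ are therefore at least half of their first terms there.

Define

$$z_j(\zeta)=\frac{\ell_j(\zeta)}{\ell_j(\zeta(0))},\qquad \tau(\zeta)=t^{-S}q^T\xi,\qquad K=\{\zeta:\ z(\zeta)\ge0\}.$$

Then $\tau(\zeta(s))=t^{-s}$. Since $q_1\sigma=\chi_1+\sum_{j>1}(q_j/q_1)\xi_j$, the form $\sigma$ is a nonnegative combination of the $z_j$. Evaluation at $\zeta(0)$ shows that the coefficients sum to one. Together with (11) and the bounds on $\ell',\ell''$, this gives

$$0\le\sigma\le e^Tz(\zeta),\qquad z(\zeta)\lesssim(\sigma+t^s\tau(\zeta))\,z(\zeta(s)) \tag{13}$$

for all $\zeta\in K$ and all admissible $s$.

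Let $y$ be the coordinates of $\zeta-\tau(\zeta)\zeta(0)$ in a rational basis of the hyperplane $\tau=0$. Then $z=\tau e-A^Ty$ for a rational matrix $A$ of full row rank. Scale the basis so that $A$ is integral. Our linear program has the data

$$A,\qquad b=-Ae_n,\qquad c=e. \tag{14}$$

Thus $b^Ty=z_n-\tau$, and the initial residuals are $r_P^0=b-Ae$, $r_D^0=0$ and $r_G^0=N$.

Because $r_D^0=0$, every point of the system $\mathcal A$ in Lemma 1 has $(z,\tau)=(z(\zeta),\tau(\zeta))$ for some $\zeta$. Substituting $r_G=N\theta$ in the definition of $\nu$ gives

$$\nu=e^Tz+z_n.$$

We regard $\nu$ as a form in $\zeta$. By (13), $\sigma\le\nu$ on $K$, and $\nu(\zeta(s))\asymp1$ for admissible $s$.

**Lemma 7.** *Consider (HLF) with the data (14). For each integer $0\le l<S/8$ there is a number $h_l\asymp t^{-12l-2}$ such that*

$$m_\tau(h_l)\asymp t^{-8l-2},\qquad m_{z_j}(h_l)\asymp z_j(\zeta(8l+2))\quad(1\le j\le n).$$

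**Proof.** Let $\hat y,\hat z,\hat\tau$ be the values at $\zeta(8l+2)$. By (12), $z_n(\zeta(8l))\asymp\hat z_n\asymp t^{-4l}$. Apply (13) with $s=8l$ and multiply by $\hat\tau=t^{-8l-2}$. For a constant $C$ independent of $t$, we obtain

$$\hat\tau z_n(\zeta)\le C\hat\tau\hat z_n\,\nu(\zeta)+Ct^{-2}\hat z_n\,\tau(\zeta)\qquad(\zeta\in K).$$

Put $\theta=C\hat\tau\hat z_n$ and $\kappa=\hat z_n/2$. For large $t$, the form $\theta\nu+\frac12\hat z_n\tau-\hat\tau z_n$ is nonnegative on $K$. By Farkas' lemma it equals $x^Tz(\zeta)$ for some $x\ge0$. Therefore, identically in $\zeta$,

$$x^Tz+\kappa\tau=\theta(e^Tz+z_n)+\hat z_n\tau-\hat\tau z_n.$$

Substitute $z=\tau e-A^Ty$ and compare the coefficients of $y$ and of $\tau$. The result is

$$b\hat\tau-Ax=\theta(b-Ae),\qquad e^Tx-b^T\hat y+\kappa=N\theta.$$

So $(\hat y,x,\hat\tau,\hat z,\kappa)$ has $\theta$ times the initial residuals. Scale it by $N/\nu\asymp1$. This gives a nonnegative point of $\mathcal A$, with a gap $h_l\asymp\theta\asymp t^{-12l-2}$.

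This point proves the lower bounds on $m_\tau$ and $m_{z_j}$. It also gives $m_\kappa(h_l)\gtrsim\hat z_n$, so $m_\tau(h_l)\lesssim\hat\tau$ by (5). Every point of $P(h_l)$ thus has $\tau\lesssim\hat\tau$ and $\sigma\le\nu=N$. Now (13) with $s=8l+2$ gives $z\lesssim\hat z$. Q.E.D.

**Theorem 8.** *For every $n\ge6$ there are an (LP) with $n$ variables and integer data, and a number $\varepsilon>0$, with the following property. For every $\beta$, each polygonal path in the neighborhood $\mathcal N(\beta)$ of (HLF), from the standard initial point to a point with $\mu\le\varepsilon$, has at least $2^{\min\{\rho,n/2\}-4}$ segments.*

**Proof.** Take the data (14) and $\varepsilon=h_{S/8-1}/N$. For large $t$ the numbers $h_l$ decrease and lie below the initial gap $N$.

Let $k=\min\{\lfloor\rho\rfloor-1,\ d-1\}$. Since $k-1\ge\min\{\rho,n/2\}-4$, it suffices to obtain $2^{k-1}$ segments, and we may assume $k\ge2$. Put $W=2^{d+2-k}$, a multiple of 8. The numbers $h_l$ with $8l$ divisible by $W$ bound $2^{k-1}-1$ consecutive intervals. On each of them, Lemma 7 and (10) give the following drops.

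- The variable $\tau$ and the slacks of $\ell'$ and $\ell''$ have drop $\asymp t^W$.
- For $i>k$, the slacks of $\xi_i$ and $\chi_i$ both have drop $\asymp t^{W/2}$.
- For $i\le k$, the drops of these two slacks have product $\asymp t^W$. So at least one of them is $\gtrsim t^{W/2}$.

In particular, $\tau$ and all $z_j$ have drop $\lesssim t^W$. But the endpoints of the interval have ratio $\asymp t^{3W/2}$. By (6), $\kappa$ and all $x_j$ have drop $\gtrsim t^{W/2}$.

Thus all but at most $k$ variables have drop $\gtrsim t^4$, and the intervals are blocking for large $t$. One value of $t$ serves for all $k$. Lemma 4 completes the proof. Q.E.D.

Lemma 3 turns this into a bound on iterations.

**Corollary 9.** *Run the generic HSD algorithm of [10] on this program from the standard initial point. Let the parameters be chosen by any rule that keeps the iterates in $\mathcal N(\beta)$ and satisfies $\gamma\ge0$ and $\alpha(2\gamma+2\eta-1)\le2$. Then at least $2^{\min\{\rho,n/2\}-4}$ iterations are needed to reach $\mu\le\varepsilon$.*

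The data (14) have exponential length, so this agrees with the polynomial bound of [10].

## 4 Upper bounds independent of the data

Let $\mathcal A$ be any self-dual system, with a positive initial point $p^0$ whose products are equal. Fix a choice of $p[w]$ for each $w$, with $p[w(p^0)]=p^0$. Put

$$r=\min\{\lceil\rho\rceil+1,N\},\qquad \delta=\tfrac12(\rho^{-1/2}-r^{-1/2}).$$

Then $2\le r\le\rho+2$ and $r-\rho\ge\beta^2/(1+\beta^2)$. Since $\delta\ge(r-\rho)/(4r^{3/2})$, we have $\delta^{-2}=O((1+\beta^{-4})\rho^3)$.

Call a probability vector *flat* if its entries are at most $1/r$. A probability vector within 1-norm distance $\delta$ of a flat one has 2-norm at most $r^{-1/2}+\delta<\rho^{-1/2}$. So it satisfies (3) strictly.

For $\Lambda\ge2$, call $[h',h]$ *$\Lambda$-easy* if there are $a\in P(h')$ and $f\in R^{2N}_+$ such that

$$f^Ta=1,\qquad f_ja_j+f_{\bar j}a_{\bar j}\le1/r\ \text{ for all }j,\qquad f^Tp\le\Lambda\ \text{ on }P(h). \tag{15}$$

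This is a weakened form of the polarization property in [2]. It passes to subintervals.

**Lemma 10.** *(a) An interval is $\Lambda$-easy if $r$ variables from distinct pairs have drop at most $\Lambda/r$ on it.*

*(b) If $R$ $\Lambda$-easy intervals cover $[\varepsilon/2,g(p^0)]$, then some path in $\mathcal N(\beta)$ with $O(R\delta^{-2}\ln\Lambda)$ segments leads from $p^0$ to a gap below $\varepsilon$.*

**Proof.** (a) Let $a$ be the average of maximizers of the $r$ variables over $P(h')$. For these variables $a_j\ge m_j(h')/r$. Put $f_j=1/(ra_j)$ for them and $f_j=0$ otherwise. Then (15) holds.

(b) We first cross one easy interval $[h',h]$. Put $\pi_j=f_ja_j$, and let $w$ be the flat vector of pair sums of $\pi$. Define

$$F(s)=\sum_{j:\,\pi_j>0}\pi_j\ln p_j[sw].$$

For $s'<s$ let $\hat w=w(p[sw],p[s'w])/(s+s')$, a probability vector by (4). Let $j$ be either variable of a pair $i$ with $w_i>0$, and put $\lambda_j=p_j[s'w]/p_j[sw]$. The weighted arithmetic-geometric mean inequality gives

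$$\frac{\hat w_i}{w_i}=\frac{s\lambda_j+s'/\lambda_j}{s+s'}\ge\lambda_j^{(s-s')/(s+s')}.$$

Take logarithms and sum with weights $\pi_j$. With Pinsker's inequality on the left, this yields

$$\tfrac12\|\hat w-w\|_1^2\le\sum_{i:\,w_i>0}w_i\ln\frac{w_i}{\hat w_i}\le\frac{s-s'}{s+s'}\,(F(s)-F(s')). \tag{16}$$

So $F$ is nondecreasing. The same argument applies to $\sum_j\pi_j\ln p_{\bar j}[sw]$. The two functions add up to $\ln s$ plus a constant, so $F$ is continuous.

Put $F_a=\sum_j\pi_j\ln a_j$. Concavity of the logarithm, (15) and (4) give

$$F(h)-F_a\le\ln\big(f^Tp[hw]\big)\le\ln\Lambda,$$

$$F_a-F(h')\le\ln\sum_{j:\,\pi_j>0}\frac{\pi_ja_j}{p_j[h'w]}\le\ln\frac{\langle a,p[h'w]\rangle}{h'}\le\ln2.$$

Hence $[h',h]$ splits into at most $\lceil2\delta^{-2}\ln(2\Lambda)\rceil$ parts, on each of which $F$ varies by at most $\delta^2/2$. By (16) and (8), the chords joining the corresponding points $p[sw]$ satisfy (3) strictly.

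Next we change weights at a fixed gap $h$. Let $w,w'$ be flat with $\|w-w'\|_1\le\delta$. The probability vector $\hat w=w(p[hw],p[hw'])/(2h)$ satisfies

$$\hat w_i\ge\sqrt{w_iw'_i}\ge\min\{w_i,w_i'\}.$$

So $\|\hat w-w\|_1\le\delta$, and this chord also satisfies (3) strictly. The flat vectors form a convex set containing $e/N$. Any change between them therefore takes at most $\lceil2/\delta\rceil$ chords.

Alternating the two constructions gives a nonnegative path from $p^0$ to gap $\varepsilon/2$. Finally, contract the path slightly toward $p^0$. It becomes positive, and by compactness it still satisfies (3). Q.E.D.

From now on, call an interval *hard* if it is not $256r^3$-easy. A variable *survives* an interval if its drop is at most $8r$.

**Lemma 11.** *A hard interval has at most $r-1$ survivors. If every family of non-overlapping hard intervals has at most $R$ members, then any positive gap can be reached with $O((R+1)\delta^{-2}\ln r)$ segments.*

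**Proof.** If $h/h'\le128r^2$, all drops are at most $256r^2$ by (6), and the interval is not hard. By (6) again, this case occurs whenever both variables of a pair survive. So the survivors of a hard interval lie in distinct pairs, and Lemma 10(a) bounds their number.

Starting from $h=g(p^0)$, find the least $i$ for which $[2^{-i}h,h]$ is hard. This interval is the union of two that are not hard, namely $[2^{1-i}h,h]$ and an interval of ratio 2. Repeat from $2^{-i}h$. After at most $R$ repetitions no such $i$ exists. Lemma 10(b) then applies with at most $2R+1$ intervals. Q.E.D.

It remains to count hard intervals. The last step of the next proof is a separation argument of the kind used for coverings of complete graphs by bipartite graphs [6].

**Lemma 12.** *Let $I_k=[h'_k,h_k]$, $1\le k\le R$, be hard intervals with $h_{k+1}\le h'_k$. Let $J$ be a set of variables containing at most $s$ survivors of each $I_k$. Suppose there are nonnegative points $a^k$, with $a^k\in P(h'_{k-1})$ for $k>1$, and vectors $f^k\ge0$ supported on $J$, such that*

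$$(f^k)^Ta^k=0,\qquad (f^k)^Tp\le4\ \text{ on }P(h_k),\qquad (f^k)^Tp\ge1\ \text{ on }P(h'_k). \tag{17}$$

*Then $R\le2^s$.*

**Proof.** Let $k<l$. The point $a^l$ and the vector $f^k/((f^k)^Ta^l)$ satisfy the first and third conditions of (15) for $I_k$. Since $I_k$ is hard, the second condition fails. Hence $f^k_ja^l_j>1/(2r)$ for some $j\in J$. It follows that $a^k_j=0<a^l_j$, and that

$$m_j(h_k)\le4/f_j^k<8r\,a^l_j\le8r\,m_j(h'_{l-1}).$$

Let $G_k$ be the set of survivors of $I_k$ in $J$. We have shown:

$$\text{for all }k<l,\text{ some }j\in G_k\cap\dots\cap G_{l-1}\text{ has }a_j^k=0<a_j^l. \tag{18}$$

We claim that (18) alone, for nonnegative vectors $a^k$ and sets $G_1,\dots,G_{R-1}$ of size at most $s$, implies $R\le2^s$. This is clear for $s=0$, and we use induction on $s$.

If $R\ge2$, take the variable $j$ given by (18) for $k=1$, $l=R$. It lies in all of $G_1,\dots,G_{R-1}$. Split the indices according to whether $a^k_j=0$. Within either class, $j$ cannot serve in (18). So each class satisfies (18) with the sets $G_k\setminus\{j\}$, and has at most $2^{s-1}$ members. Q.E.D.

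**Theorem 13.** *Both $T_{\rm hlf}(n,\beta)$ and $T_{\rm sd}(N,\beta)$ are*

$$O\big((1+\beta^{-4})\,\rho^3\ln(2\rho)\,2^\rho\big).$$

**Proof.** Take $R$ non-overlapping hard intervals $I_k$, in decreasing order. Each has fewer than $N$ survivors, so it has a pair $i=i_k$ with no survivor. Put $a^k=p[h_ke_i]$. Let $f^k_j=0$ on pair $i$, and $f^k_j=2a^k_{\bar j}/h_k$ elsewhere.

All products of $a^k$ outside pair $i$ vanish, so $(f^k)^Ta^k=0$. The second condition of (17) follows from (4). For $p\in P(h_k')$ we have $\langle a^k,p\rangle\ge h_k$. By (7), each of the two terms of pair $i$ in this sum is at most $h_k/4$. This gives the third condition.

Lemma 12, with $J$ the set of all variables, yields $R\le2^{r-1}$. Apply Lemma 11. Q.E.D.

For small $\beta$, the structure of (HLF) allows a better bound. We count faces, as is done for extended formulations in [5].

We use the upper bound theorem [8]. A $k$-dimensional polytope with $N'$ facets has at most as many $j$-faces as the dual cyclic polytope with these parameters. The latter is simple, and its number of vertices is

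$$\binom{N'-\lceil k/2\rceil}{\lfloor k/2\rfloor}+\binom{N'-\lfloor k/2\rfloor-1}{\lceil k/2\rceil-1}.$$

Let $\varphi=(1+\sqrt5)/2$. Since $\binom{N-i}{i}\le\varphi^N$, a polytope with at most $N$ facets has at most $2N^j\varphi^N$ faces of dimension $j$.

**Theorem 14.** $T_{\rm hlf}(n,\beta)=O((1+\beta^{-4})\,1.62^n)$.

**Proof.** In the preceding proof, at least $R/N$ intervals share one pair $i$. Keep only these. Let $\tilde u^k,\tilde v^k$ be the two halves of $a^k$ with entry $i$ deleted, and put $E_{kl}=(\tilde v^k)^T\tilde u^l$. By (17), $E_{kk}=0$, and $E_{kl}+E_{lk}>0$ for $k\ne l$.

For two points of $\mathcal A$, (1) gives

$$z^Tx'=\tau\,c^Tx'-\theta\,(r_D^0)^Tx'-\tau'\,b^Ty+\theta'\,(r_P^0)^Ty.$$

Adding $\kappa\tau'$ and removing the term of pair $i$ shows that $E$ has rank at most 6.

Let $Q$ be the cone of nonnegative vectors in the span of the $\tilde v^k$. On this span, the map $\Pi v=(v^T\tilde u^l)_l$ has rank at most 6. Choose a vertex $\bar v^k$ of the polyhedron $\{v\in Q:\Pi v=\Pi\tilde v^k\}$. Then $\Pi$ is injective on the span of the smallest face of $Q$ containing $\bar v^k$. So this face has dimension at most 6.

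These faces are distinct. Otherwise some $\bar v^k$ and $\bar v^l$ have the same support, and $E_{kk}=E_{ll}=0$ forces $E_{lk}=E_{kl}=0$.

A cross-section of $Q$ has at most $N$ facets, so $Q$ has $O(N^5\varphi^N)$ faces of dimension at most 6. Thus $R=O(N^6\varphi^N)$. The theorem follows from Lemma 11 and $\varphi<1.62$. Q.E.D.

## 5 Comparison with feasible path following

We now consider the self-dual system of a strictly feasible pair (LP), (LD). Here the primal and dual variables can be counted separately, which halves the exponent.

**Lemma 15.** *With $\rho=n^2/(n+\beta^2)$, we have $T_{\rm feas}(n,\beta)=O^*(2^{\rho/2})$.*

**Proof.** Let $s=\lfloor(r-1)/2\rfloor$. Each hard interval has at most $s$ primal survivors or at most $s$ dual survivors. By symmetry it suffices to count non-overlapping intervals of the first kind. Arrange them in decreasing order, in groups of $r+1$.

In each interval, one of the pairs $1,\dots,r$ has no survivor. So each full group contains two intervals $[H',H]$ and $[h',h]$, with $h\le H'$, in which the same pair $i$ has no survivor. Let $a=p[He_i]=(\hat x,\hat z)$, and let $\omega$ be the amount by which the dual objective at $\hat z$ falls short of the optimum. On $P(H')$ we have

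$$\omega\le\hat z^Tx\le\omega+H'.$$

Since $z_i$ does not survive $[H',H]$, (5) gives

$$\hat z_i\ge\frac{H}{m_{x_i}(H)}\ge\frac{m_{z_i}(H)}2\ge4r\,m_{z_i}(H')\ge\frac{4rH'}{m_{x_i}(H')}.$$

Hence $\omega+H'\ge4rH'$, and so $\omega\le\hat z^Tx\le2\omega$ on $P(h)$. Since $x_i$ does not survive $[h',h]$, we have $\hat z_ix_i\le2\omega/(8r)\le\omega/2$ on $P(h')$.

Therefore $a$ and the form $(2/\omega)\sum_{j\ne i}\hat z_jx_j$ satisfy (17) for $[h',h]$. Lemma 12, with $J$ the set of primal variables, shows that there are at most $2^s$ full groups. So there are $O(r2^{r/2})$ non-overlapping hard intervals in all. Apply Lemma 11. Q.E.D.

The value of $\rho$ increases with $N$. Theorems 8 and 13 and Lemma 15 therefore give the following.

**Corollary 16.** *Let $n\ge6$, $\sqrt{n+1}\le\beta\le n-1$ and $\rho=(n+1)^2/(n+1+\beta^2)$. Then*

$$\log_2T_{\rm hlf}(n,\beta)=\rho+O(\ln 2\rho),\qquad \log_2T_{\rm feas}(n,\beta)\le\rho/2+O(\ln2\rho).$$

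On the program of Theorem 8 itself, the difference is much larger.

**Theorem 17.** *The programs (LP) and (LD) with the data (14) are strictly feasible. From any point of their central path, any positive gap can be reached within their own neighborhood $\mathcal N(\beta)$ with $O((1+\beta^{-4})n^4)$ segments.*

**Proof.** The feasible set of (LD) is $K\cap\{\tau=1\}$, and $y=0$ is strictly feasible. On this set $q^T\xi=t^S$ and $\sigma\le2t^S$. The point $\zeta^*=t^S\zeta(S)$ is feasible and has $\ell''=0$, so it is optimal.

By (11) with $s=S$, and directly for $\ell'$, every slack except that of $\ell''$ is at most $3\cdot2^d$ times its value at $\zeta^*$. In particular the dual feasible set is bounded, so (LP) is strictly feasible. Also, these $n-1$ slacks have drop at most $3\cdot2^d$ on every interval.

The remaining slack is proportional to the shortfall of the dual objective. Its maximum over $P(h)$ is therefore proportional to $\min\{h,\bar h\}$ for some $\bar h>0$. Above $\bar h$ it has drop 1. Below $\bar h$ its partner has drop at most 2, by (6). Thus two $(3n2^d)$-easy intervals cover any range of gaps, and Lemma 10 applies. Q.E.D.

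We have not determined the exponent of $T_{\rm hlf}$ for $\beta<\sqrt{n+1}$. For a fixed $\beta\in(0,1)$, the range treated in [10], its growth rate per variable lies between $\sqrt2$ and $1.62$, whereas the rate for general self-dual programs is exactly 2. Whether $2^{\min\{\rho,n/2\}}$ is the correct order for (HLF) at every radius, up to polynomial factors, remains open.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM Journal on Applied Algebra and Geometry* 2 (2018) 140-178.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh, "Interior point methods are not worse than Simplex," arXiv:2206.08810.

[3] X. Allamigeon, S. Gaubert, and N. Vandame, "No self-concordant barrier interior point method is strongly polynomial," in: *Proceedings of the 54th ACM Symposium on Theory of Computing* (2022), arXiv:2201.02186.

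[4] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Mathematics of Operations Research* 26 (2001) 193-205.

[5] M. X. Goemans, "Smallest compact formulation for the permutahedron," *Mathematical Programming* 153 (2015) 5-11.

[6] G. Katona and E. Szemerédi, "On a problem of graph theory," *Studia Scientiarum Mathematicarum Hungarica* 2 (1967) 23-28.

[7] M. Kaul and L. A. Végh, "Markov decision processes have exponential straight line complexity," arXiv:2612.34243 (2026).

[8] P. McMullen, "The maximum numbers of faces of a convex polytope," *Mathematika* 17 (1970) 179-184.

[9] N. Megiddo, "Pathways to the optimal set in linear programming," in: N. Megiddo, ed., *Progress in Mathematical Programming* (Springer-Verlag, New York, 1989) 131-158.

[10] X. Xu and Y. Ye, "A generalized homogeneous and self-dual algorithm for linear programming," manuscript, The University of Iowa (February 1994, revised December 1994).

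[11] Y. Ye, M. J. Todd, and S. Mizuno, "An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm," *Mathematics of Operations Research* 19 (1994) 53-67.
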